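# Exact Reductions Between Hat Guessing Games and Almost Entropic Secret Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guessing numbers of sight graphs and information ratios of access structures are usually bounded by very similar linear programs. We show that each of the two problems contains the other.

For every directed graph with $n$ vertices we construct an access structure with $O(n^2)$ participants whose information ratio is an explicit affine function of the asymptotic guessing number. This holds for perfect schemes as well as in the almost entropic sense. Conversely, for every non-trivial access structure we construct a directed graph, possibly exponentially large, whose asymptotic guessing number is an explicit integer plus the reciprocal of the almost entropic information ratio. The same two formulas relate the bounds given by Shannon-type inequalities, and also the optimal linear solutions over each finite field. Together with a recent undecidability theorem for index coding, the first construction shows that no algorithm decides whether linear schemes are optimal for a given access structure.

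## 1. Introduction

The purpose of this paper is to explain why two applications of information inequalities behave so much alike. Gürpınar [1] applied one method, the copy lemma combined with symmetries and linear programming, to secret sharing and to hat guessing games, and improved the known bounds in both. We ask whether the two problems share more than a method. *Can a guessing number be read off from an information ratio, and an information ratio from a guessing number?*

In secret sharing, the accepted coalitions of participants must recover a secret from their shares, while the forbidden ones must learn nothing about it. The information ratio $\sigma$ is the infimum of the size of the largest share divided by the size of the secret. Proofs by information inequalities, including those of [1], actually bound its almost entropic relaxation $\bar\sigma\le\sigma$.

In the guessing game of Riis [2], the players sit on the vertices of a directed graph $G$, and all of them try to guess their own hat colours from the hats they see. The asymptotic guessing number $gn(G)$ measures the best probability of success. This game has no secrecy requirement, and its objective is a joint entropy rather than a maximum of individual entropies.

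We construct an access structure $\mathcal S_G$ from any sight graph $G$, and a directed sight graph $G_{\mathcal S}$ from any non-trivial access structure $\mathcal S$, such that
$$\sigma(\mathcal S_G)=\bar\sigma(\mathcal S_G)=\frac{a-gn(G)}{b},\qquad gn(G_{\mathcal S})=c+\frac1{\bar\sigma(\mathcal S)} .$$
The integers $a,b,c$ are given by simple counts. The precise statements are Theorems 4.2 and 5.2, which also cover Shannon-type bounds and linear solutions. Thus an instance needs non-Shannon-type inequalities, or non-linear solutions, exactly when its image does (with $\bar\sigma$ as the information ratio). A recent preprint of Peng [3], known to us through the account in [4], approximates the almost entropic optimum by perfect schemes. The equality $\sigma=\bar\sigma$ would remove the bar from the second formula, but we do not use it.

Several neighbouring reductions are known. Guessing games are equivalent to index coding [2, 5, 6], and index coding is closely tied to general network coding [7]. Secret sharing is a special case of secure network coding [8], and multiple unicast problems reduce to secure network coding [9]. Both of these reductions end in a model that has a network as well as an eavesdropper. A prescribed matroid or polymatroid can be encoded in an access structure [10], a network [11] or an index coding problem [12]. Those encodings test whether one extremal value is reached, and do not determine the optimum when it is not. We know of no earlier reduction, in either direction, that preserves the optimal values of the two problems of [1].

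The main idea of the first construction is to split a sum of share sizes into two parts. One part is the joint entropy of the shares, which we control with Csirmaz's chain argument [13]. The remainder is their total correlation, which we force to pay for an index code. Additional participants then spread the total evenly, so that the sum becomes a maximum.

Section 2 fixes the definitions. Section 3 develops a tool needed in both directions. Sections 4 and 5 contain the two reductions.

## 2. Preliminaries

### 2.1. Three Classes of Polymatroids

A *polymatroid* is a monotone submodular function $f$ on the subsets of a finite set, with $f(\varnothing)=0$. We write unions by juxtaposition and put
$$f(I|J)=f(IJ)-f(J),\qquad f(I:J|K)=f(I|K)-f(I|JK).$$
We say that $J$ *determines* $I$ if $f(I|J)=0$. This relation is transitive.

**Definition 2.1.** The letter $\mathcal C$ denotes any one of the following classes:

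- $\Gamma$, the class of all polymatroids, which are the vectors satisfying the Shannon-type inequalities;
- $\overline{\Gamma^*}$, the almost entropic polymatroids, which are the limits of entropy vectors;
- $\Lambda_q$, the functions $I\mapsto\frac1k\dim\sum_{i\in I}U_i$, where $k\ge1$ is an integer and the $U_i$ are subspaces of a finite vector space over $\mathbb F_q$.

**Fact 2.2.** Each class is closed under the following operations. For $\Lambda_q$ the numerical parameters must be rational.

1. Multiplying by a positive number, or adding an independent element of prescribed rank.
2. *Grouping:* passing to $I\mapsto f(\bigcup_{j\in I}E_j)$, for any subsets $E_j$ of the ground set.
3. *Conditioning:* passing to $I\mapsto f(I|Z)$.
4. *Principal extension* on a set $L$ with value $\tau\ge0$: adding an element $\pi$ with
$$f(I\pi)=\min\{f(I)+\tau,\ f(IL)\}.$$

For $\Gamma$ this is classical. For $\overline{\Gamma^*}$, item 4 follows from the convolution theorem of Matúš [14]. Both classes are treated in [15, Sections 1 and 2].

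For $\Lambda_q$, items 1–3 correspond to direct sums, sums of subspaces and quotients. For item 4 we may assume that $\tau\le f(L)$ and, after taking a direct sum of copies, that $k\tau$ is an integer. Over a large extension field, choose a generic $k\tau$-dimensional subspace of $\sum_{i\in L}U_i$. Then regard all the spaces as spaces over $\mathbb F_q$.

If a set $U$ of elements is added by successive principal extensions on the same set $L$, each with value 1, induction gives
$$f(IU)=\min\{f(I)+|U|,\ f(IL)\}.\tag{1}$$

### 2.2. Preliminaries of Secret Sharing

An access structure $\mathcal S$ is an upward closed family of *accepted* coalitions. The remaining coalitions are *forbidden*. We always assume that $\mathcal S$ is non-trivial: the empty coalition is forbidden and the full one is accepted.

**Definition 2.3.** A polymatroid $f$ on the participants and one more element $0$ *realizes* $\mathcal S$ if $f(0)>0$ and
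$$f(0|I)=0\ \text{ for accepted }I,\qquad f(0|I)=f(0)\ \text{ for forbidden }I.$$
We denote by $\sigma_{\mathcal C}(\mathcal S)$ the infimum of $\max_i f(i)/f(0)$ over the realizations in $\mathcal C$, where $i$ ranges over the participants.

The same infimum over entropy vectors is the information ratio $\sigma$ of perfect schemes. We write $\bar\sigma=\sigma_{\overline{\Gamma^*}}$. The number $\sigma_\Gamma$ is the best lower bound provable with Shannon-type inequalities, and $\sigma_{\Lambda_q}$ is the optimal ratio of $\mathbb F_q$-linear schemes.

**Lemma 2.4.** *Let $f$ realize $\mathcal S$ with $f(0)=1$. If $WI$ and $WJ$ are forbidden and $WIJ$ is accepted, then $f(I:J|W0)\ge1$.*

*Proof.* Adding $0$ raises the ranks of $W$, $WI$ and $WJ$ by one, and leaves the rank of $WIJ$ unchanged. Hence $f(I:J|W0)=f(I:J|W)+1$. ∎

### 2.3. Preliminaries of Hat Guessing Games

A *sight graph* $G$ is a loopless directed graph on a set $V$ of $n\ge1$ players. Let $N(v)$ be the set of players seen by $v$. A set $C\subseteq\{1,\dots,s\}^V$ is *winning* if, within $C$, the coordinates in $N(v)$ determine the coordinate $v$, for every $v$. Put $gn(G,s)=\max\log_s|C|$ over the winning sets. The asymptotic guessing number is $gn(G)=\lim_s gn(G,s)=\sup_s gn(G,s)$, see [16].

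**Definition 2.5.** A polymatroid $h$ on $V$ is *feasible* if $h(v)\le1$ and $h(v|N(v))=0$ for all $v$. We denote by $gn_{\mathcal C}(G)$ the supremum of $h(V)$ over the feasible $h\in\mathcal C$.

Thus $gn_\Gamma$ is the Shannon bound. Feasible members of $\Lambda_q$ correspond to winning subspaces $C\subseteq(\mathbb F_q^k)^V$, with $h(V)=\dim C/k$. So $gn_{\Lambda_q}$ is the guessing number of linear strategies. The next statement is a standard application of random binning.

**Proposition 2.6.** $gn_{\overline{\Gamma^*}}(G)=gn(G)$.

*Proof.* The uniform distribution on a winning set, with entropies in base $s$, is feasible. This gives $gn\le gn_{\overline{\Gamma^*}}$.

Conversely, let $h\in\overline{\Gamma^*}$ be feasible and let $\varepsilon>0$. Choose random variables $(X_v)$ with rational probabilities whose entropies in bits are all within $\varepsilon$ of $h$. Let $k$ be a large multiple of the denominators. Let $T$ be the set of sequences of $k$ outcomes having exactly the distribution of $X$ as their empirical distribution.

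The projection $T_I$ of $T$ to a set $I$ of players has $2^{kH(X_I)+o(k)}$ elements. By permutation symmetry, all fibres of the projection $T_{N(v)v}\to T_{N(v)}$ have the same size, which is at most $2^{2\varepsilon k+o(k)}$.

Give every element of every $T_v$ an independent random *colour* of $k$ bits and an independent random *tag* of $\lceil3\varepsilon k\rceil$ bits. Call $x\in T$ *good* if, for every $v$,

- no other element of $T_v$ has the same colour and tag as $x_v$, and
- no other element of $T_v$ compatible with $x_{N(v)}$ has the same tag as $x_v$.

By the union bound, each $x$ is good with probability $1-o(1)$. Fix a choice for which at least half of $T$ is good, and keep the good elements with the most frequent vector of tags. Among these, the colour of $x_v$ determines $x_v$, and so does $x_{N(v)}$. Their colour vectors are therefore distinct and form a winning set. Hence $gn(G,2^k)\ge h(V)-(3n+1)\varepsilon-o(1)$. ∎

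An *index code* for $G$ is a map $\mathrm{Enc}$ on $(\mathbb F_q^k)^V$ such that $\mathrm{Enc}(r)$ and $r_{N(v)}$ always determine $r_v$. We recall its known connection with winning sets [2, 5, 6].

**Lemma 2.7.** *For $q=2$ and $k\to\infty$ there are index codes of length $(n-gn(G))k+o(k)$ bits. A winning subspace $C\subseteq(\mathbb F_q^k)^V$ gives a linear index code of length $nk-\dim C$ symbols.*

*Proof.* Let $C\subseteq(\mathbb F_2^k)^V$ be a largest winning set. By the union bound, some $\lceil nk\,2^{nk}/|C|\rceil$ translates of $C$ cover the whole space. Each translate is winning, so we may encode $r$ by the first translate containing it. For a subspace, use the quotient map. ∎

Conversely, the fibres of an index code are winning sets. So the optimal rate of index codes is $n-gn(G)$, and that of $\mathbb F_q$-linear index codes is $n-gn_{\Lambda_q}(G)$.

## 3. Games With Several Views

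It is convenient to allow hats of different sizes, and to require a player to guess correctly from each of several views.

**Definition 3.1.** A *generalized game* $\mathcal G$ consists of a finite set $V$ and, for each $v\in V$, a positive integer *weight* $w_v$ and *views* $T_{v,1},\dots,T_{v,m_v}\subseteq V\setminus\{v\}$, where $m_v\ge1$. The *penalty* of a polymatroid $h$ at $v$ is
$$p_v(h)=\max\{h(v)-w_v,\ h(v|T_{v,1}),\ \dots,\ h(v|T_{v,m_v})\}.$$
We call $h$ *feasible* if all its penalties vanish. We denote by $gn_{\mathcal C}(\mathcal G)$ the supremum of $h(V)$ over the feasible $h\in\mathcal C$.

Sight graphs are the case $w_v=m_v=1$.

### 3.1. Repairing Violated Constraints

**Lemma 3.2.** *Every $h\in\mathcal C$ on $V$ satisfies $gn_{\mathcal C}(\mathcal G)\ge h(V)-\sum_v p_v(h)$.*

*Proof.* Fix $v$ and let $p=p_v(h)$, so that $0\le p\le h(v)$. Take the principal extension on $\{v\}$ with value $p$, and condition on the new element. This gives $h'\in\mathcal C$ with
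$$h'(I)=\min\{h(I),\ h(Iv)-p\}.$$
We have $h'(V)=h(V)-p$ and $h'(v)=h(v)-p\le w_v$. For each view $T$ of $v$ we have $h'(T)=h(Tv)-p=h'(Tv)$. Thus $p_v(h')=0$. Conditioning increases neither ranks nor conditional ranks, so no other penalty grows. Treating every $v$ in turn gives the claim. ∎

### 3.2. Returning to Sight Graphs

We associate a sight graph $G(\mathcal G)$ with a generalized game. Each $v$ is replaced by a block
$$D_v=\{(v,j,l):1\le j\le m_v,\ 1\le l\le w_v\}.$$
The player $(v,j,l)$ sees the blocks $D_u$ with $u\in T_{v,j}$, and the players $(v,j',l')$ with $j'\ne j$. For linear index codes, a related reduction from several receivers to one appears in [17].

**Proposition 3.3.** $gn_{\mathcal C}(G(\mathcal G))=gn_{\mathcal C}(\mathcal G)+\sum_v(m_v-1)w_v$.

*Proof.* Take a feasible polymatroid for $G(\mathcal G)$ and group it by blocks. The result $h$ satisfies $h(v)\le m_vw_v$. It also satisfies $h(v|T_{v,j})\le(m_v-1)w_v$, because the players $(v,j,l)$ are determined by what they see. So $p_v(h)\le(m_v-1)w_v$, and Lemma 3.2 gives the inequality "$\le$".

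Conversely, let $h$ be feasible for $\mathcal G$. For every $v$ add an independent element $J_v$ of rank $(m_v-1)w_v$. Then add the elements of $D_v$ by principal extensions on $\{v,J_v\}$ with value 1. Formula (1) has two consequences:

- $D_v$ determines $v$ and $J_v$, since $h(vJ_v)\le m_vw_v=|D_v|$;
- $v$ together with any $(m_v-1)w_v$ elements of $D_v$ determines $J_v$, and hence all of $D_v$.

The blocks seen by $(v,j,l)$ determine $T_{v,j}$, and so they determine $v$. This player also sees $(m_v-1)w_v$ elements of $D_v$. The restriction to the blocks is therefore feasible for $G(\mathcal G)$. Its total rank is $h(V)+\sum_v(m_v-1)w_v$. ∎

## 4. Secret Sharing

### 4.1. Access Structures From Sight Graphs

Let $G$ have $n$ vertices and $e$ directed edges, and put $m=3n+1$. Take $m$ *main participants*
$$P_0=\{z\}\cup\{d_v,g_v,y_v:v\in V\}$$
and a set $Q$ of $m$ *helpers*. Let $P=P_0\cup Q$. In the intended scheme, $d_v$ holds the message of $v$ and $z$ holds the index code. Put
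$$L_v=\{g_v\}\cup\{d_u:u\in N(v)\},\qquad L_v^+=L_v\cup\{d_v\}.$$

Let $\mathcal X$ consist of the following subsets of $P$:

- the $2m$ singletons;
- the $m^2$ pairs $\{i,j\}$ with $i\in P_0$ and $j\in Q$;
- for each $v$, the *chain sets* $\{g_v,d_{u_1},\dots,d_{u_j}\}$ with $1\le j\le\delta+1$, where $u_1,\dots,u_\delta$ is a fixed ordering of $N(v)$ and $u_{\delta+1}=v$.

The last chain set of $v$ is $L_v^+$. All the listed sets are distinct, so
$$M:=|\mathcal X|=m^2+2m+e+n.$$

**Definition 4.1.** The participants of $\mathcal S_G$ are the members of $P$ and one further participant $b_X$ for each $X\in\mathcal X$. A coalition is accepted if it contains one of the sets

- **(A1)** $X\cup\{b_X\}$, for $X\in\mathcal X$;
- **(A2)** $L_v^+\cup\{y_v\}$, $\ L_v\cup\{z,y_v\}$ or $L_v\cup\{z,b_{L_v^+}\}$, for $v\in V$.

There are $2m+M=O(n^2)$ participants.

### 4.2. Results

**Theorem 4.2.** *Let $t(\gamma)=(M+2n-\gamma)/(2m)$. For every sight graph $G$,*
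$$\sigma(\mathcal S_G)=\bar\sigma(\mathcal S_G)=t\big(gn(G)\big).$$
*Moreover, $\sigma_{\mathcal C}(\mathcal S_G)=t(gn_{\mathcal C}(G))$ for $\mathcal C=\Gamma$ and for every $\mathcal C=\Lambda_q$.*

*Proof of the lower bounds.* Let $\mathcal C$ be any of our classes, and let $f\in\mathcal C$ realize $\mathcal S_G$ with $f(0)=1$. Put $f'(I)=f(I|0)$.

*Step 1: the joint rank.* List $\mathcal X$ as $X_1,\dots,X_M$ in order of non-increasing size, and let $W_j=\{b_{X_i}:i<j\}$.

The coalition $W_jX_j$ contains no set (A1), because $X_i\not\subseteq X_j$ for $i<j$. It contains no set (A2) either: each such set contains some $g_v$ together with $y_v$ or $z$, and no member of $\mathcal X$ does. So $W_jX_j$ is forbidden. The coalition $W_jb_{X_j}$ is forbidden as well, while $W_jX_jb_{X_j}$ is accepted. The chain rule and Lemma 2.4 give
$$f'(P)\ge\sum_j f'(P:b_{X_j}|W_j)\ge\sum_j f'(X_j:b_{X_j}|W_j)\ge M.\tag{2}$$

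*Step 2: the total correlation.* Let $Z=\{z\}\cup\{g_v:v\in V\}$, and write $d_S=\{d_v:v\in S\}$. Define
$$h(S)=f'(d_S|Z),\qquad \eta_v=f'(y_v:d_VZ).$$
Then $h\in\mathcal C$.

The coalitions $\{y_v\}$, $\{d_v\}$, $L_vz$ and $L_vy_v$ are forbidden. By (A2) and Lemma 2.4,
$$f'(y_v:L_vz)\ge1,\qquad f'(d_v:L_vy_v)\ge1.$$
In particular $\eta_v\ge1$. Furthermore,
$$\begin{aligned}f'(d_v:L_vz)+\eta_v&\ge f'(d_v:L_vz)+f'(y_v:L_vzd_v)\\&=f'(y_v:L_vz)+f'(d_v:L_vzy_v)\ \ge\ 2.\end{aligned}$$
It follows that
$$h(v|N(v))\le f'(d_v|L_vz)\le f'(d_v)+\eta_v-2 .$$
Since $\eta_v\ge 1$, we also have $h(v)-1\le f'(d_v)+\eta_v-2$. Thus $p_v(h)\le f'(d_v)+\eta_v-2$, and Lemma 3.2 yields
$$\sum_v\big(f'(d_v)+\eta_v\big)-h(V)\ge2n-gn_{\mathcal C}(G).\tag{3}$$

*Step 3: the sum.* By submodularity,
$$f'(P)\le\sum_{i\in Z\cup Q}f'(i)+h(V)+\sum_v\big(f'(y_v)-\eta_v\big).$$
Hence $\sum_{i\in P}f'(i)-f'(P)$ is at least the left side of (3). Together with (2), this gives
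$$\sum_{i\in P}f(i)\ge\sum_{i\in P}f'(i)\ge M+2n-gn_{\mathcal C}(G).$$
Since $|P|=2m$, some participant has rank at least $t(gn_{\mathcal C}(G))$. By Proposition 2.6 we obtain in particular $\sigma\ge\bar\sigma\ge t(gn(G))$.

*Proof of the upper bounds.* We first describe a linear scheme in which one part of the share of $z$, the *broadcast*, is left unspecified.

*Step 4: the scheme.* The secret $s$ and the keys $K_X$, for $X\in\mathcal X$, are independent and uniform in $\mathbb F_q^k$. Put $K_\varnothing=0$.

For each $X\in\mathcal X$ and each coordinate $c\le k$ we choose an *owner* $o\in X$. A singleton is owned by its element, and a chain set by its last listed element. A pair $\{i,j\}$ with $j\in Q$ may be owned by either element, as decided in Step 6. In every case $X\setminus\{o\}$ belongs to $\mathcal X\cup\{\varnothing\}$, and it is not of the form $L_v^+$.

The shares are as follows.

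- The owner $o$ of $(X,c)$ receives coordinate $c$ of $K_X-K_{X\setminus\{o\}}$. In particular, $d_v$ receives $r_v:=K_{L_v^+}-K_{L_v}$. The $r_v$ are independent and uniform.
- The participant $b_X$ receives $s+K_X$.
- The participant $y_v$ additionally receives $s+K_{L_v^+}$.
- The participant $z$ additionally receives the broadcast. We require that $r_V$ determine the broadcast, and that the broadcast and $r_{N(v)}$ determine $r_v$, for every $v$.

By induction on $|X|$, the coalition $X$ knows $K_X$. The coalition $L_v\cup\{z\}$ knows $K_{L_v}$, $r_{N(v)}$ and the broadcast, so it knows $K_{L_v^+}$. Therefore every set (A1) or (A2) recovers $s$.

*Step 5: privacy.* Let $F$ be forbidden. We show that its shares are independent of $s$, even if $z$ is given all of $r_V$.

Put $\chi(X)=0$ if $X\subseteq F$, and $\chi(X)=1$ otherwise. We make one exception: if $z\in F$, put $\chi(L_v^+)=\chi(L_v)$ for all $v$. For $\Delta\in\mathbb F_q^k$, consider the bijection
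$$s\mapsto s+\Delta,\qquad K_X\mapsto K_X-\chi(X)\Delta.$$
It preserves everything that $F$ holds, for the following reasons.

- If an owner $o$ of $X$ lies in $F$, then $\chi(X)=\chi(X\setminus\{o\})$.
- If $b_X\in F$ and $X$ is not of the form $L_v^+$, then $\chi(X)=1$ by (A1).
- If $y_v\in F$ or $b_{L_v^+}\in F$, then $L_v^+\not\subseteq F$. If moreover $z\in F$, then $L_v\not\subseteq F$ by (A2). In both cases $\chi(L_v^+)=1$.
- If $z\in F$, the exception ensures that no $r_v$ changes.

So the shares of $F$ have the same distribution for all values of the secret.

*Step 6: balancing.* Let $\gamma\in[0,n]$, and suppose that the broadcast has size $(n-\gamma)k+o(k)$. For $i\in P_0$, let $\ell_ik+o(k)$ be the size of its share without the pairs containing a helper. Explicitly,
$$\ell_{g_v}=1,\qquad\ell_{y_v}=2,\qquad\ell_z=1+n-\gamma,\qquad\ell_{d_u}=2+|\{v:u\in N(v)\}|.$$
All these numbers lie in $[1,n+1]$, and their sum is $m+e+3n-\gamma$. If $\bar\ell$ is their mean, then
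$$t:=t(\gamma)=\frac{\bar\ell+m+1}2,\qquad\text{so}\qquad n+1\le t\le m+1.$$
Consequently $\theta_i=(t-\ell_i)/m$ lies in $[0,1]$.

For every pair $\{i,j\}$ with $j\in Q$, let $i$ own $\lfloor\theta_ik\rfloor$ coordinates and let $j$ own the others. A main participant then holds at most $(\ell_i+m\theta_i)k+o(k)=tk+o(k)$ symbols. A helper holds at most
$$k+\sum_{i\in P_0}(1-\theta_i)k+m=(1+m-t+\bar\ell)k+m=tk+m$$
symbols. Each $b_X$ holds $k$ symbols. The ratio is thus at most $t(\gamma)+o(1)$.

*Step 7: the broadcast.* The binary index codes of Lemma 2.7 allow $\gamma=gn(G)$. The resulting schemes are perfect, so $\sigma(\mathcal S_G)\le t(gn(G))$.

For a feasible $h\in\Lambda_q$, repetitions of the corresponding linear index code allow $\gamma=h(V)$, and the schemes are linear. This settles $\Lambda_q$.

Finally, let $h\in\Gamma$ be feasible, and put $\gamma=h(V)$. Consider the secret, the messages $r_v$, and the shares without the broadcast. Let $g$ be their entropy vector in base $q^k$. Extend $g$ by an element $\omega$, setting
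$$g(I\omega)=n-\gamma+\min_{S\subseteq V}\big\{g(Ir_S)+h(S)-|S|\big\}.$$

The expression being minimized is submodular in the pair $(I,S)$. So $g(I\omega)$ is submodular in $I$, and it is clearly monotone. The difference $g(I\omega)-g(I)$ is non-increasing in $I$. It is non-negative because $h(S)-|S|\ge\gamma-n$. Hence the extension is a polymatroid.

For $T\subseteq V$ we get
$$g(r_T\omega)=n-\gamma+\min_S\{|T\setminus S|+h(S)\}=n-\gamma+h(T).$$
So $\omega$ has rank $n-\gamma$, it is determined by $r_V$, and together with $r_{N(v)}$ it determines $r_v$. Steps 4–6 used no other property of the broadcast. Grouping $\omega$ with the share of $z$ therefore gives realizations with ratio at most $t(\gamma)+o(1)$. ∎

**Example 4.3.** The graph $R^-$ studied in [1, 16] has $n=10$ and $e=52$. Its access structure has 1147 participants and information ratio exactly $(1105-gn(R^-))/62$. It is known that $20/3\le gn(R^-)\le1847/276$ [1, 16], that the Shannon bound is $114/17$, and that the linear optimum is $20/3$ [16]. So Shannon-type inequalities do not give the information ratio of $\mathcal S_{R^-}$. Linear schemes are optimal for it if and only if $gn(R^-)=20/3$.

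For the next consequence we use Theorem 9 of the preprint [18]. It states that deciding whether the optimal index coding rate of a given directed graph is below a given integer $K$ is complete for the recursively enumerable problems. The hardness persists under the promise that the optimal vector linear rate equals $K$ over every finite field.

**Corollary 4.4.** *No algorithm decides, given an access structure $\mathcal S$, whether $\sigma(\mathcal S)<\inf_q\sigma_{\Lambda_q}(\mathcal S)$. This remains so if all the $\sigma_{\Lambda_q}(\mathcal S)$ are promised to equal a given rational number.*

*Proof.* For an instance $(G,K)$ satisfying the promise of [18], Theorem 4.2 gives $\sigma_{\Lambda_q}(\mathcal S_G)=t(n-K)$ for every $q$. It also shows that $\sigma(\mathcal S_G)<t(n-K)$ if and only if $n-gn(G)<K$. ∎

## 5. Hat-Guessing Games

### 5.1. Sight Graphs From Access Structures

A guessing game can demand that one variable determine another, but it cannot directly demand independence. We obtain independence from the objective instead. A forbidden coalition is placed inside a variable of bounded size, which must determine everything once the secret is added. Any entropy beyond that bound is then secret from the coalition. Bottlenecks of this kind also appear in the networks of Chan and Grant [11].

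Let $\mathcal S$ have participants $1,\dots,n$, with $\alpha$ minimal accepted coalitions and $\varphi$ maximal forbidden coalitions. Below, $A$ ranges over the former and $B$ over the latter.

**Definition 5.1.** The generalized game $\mathcal G_{\mathcal S}$ is given by the following table, where $S_I=\{S_i:i\in I\}$. We put $G_{\mathcal S}=G(\mathcal G_{\mathcal S})$.

| Element | Weight | Views |
|---|---|---|
| $S_i$, for $1\le i\le n$ | $1$ | $\{R\}$, and $\{Y_B\}$ for each $B\ni i$ |
| $S_0$ | $1$ | $S_A$ for each $A$ |
| $Y_B$, for each $B$ | $n$ | $\{R\}$ |
| $R$ | $n+1$ | $\{Y_B,S_0\}$ for each $B$ |

The graph $G_{\mathcal S}$ has $n+\sum_B|B|+\alpha+(2n+1)\varphi$ vertices.

### 5.2. Results

**Theorem 5.2.** *For every non-trivial access structure $\mathcal S$, with $c=\sum_B|B|+\alpha+(n+1)\varphi-2$,*
$$gn(G_{\mathcal S})=c+\frac1{\bar\sigma(\mathcal S)}.$$
*Moreover, $gn_{\mathcal C}(G_{\mathcal S})=c+1/\sigma_{\mathcal C}(\mathcal S)$ for $\mathcal C=\Gamma$ and for every $\mathcal C=\Lambda_q$.*

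*Proof.* The constant in Proposition 3.3 is
$$\sum_B|B|+(\alpha-1)+(\varphi-1)(n+1)=c-n.$$
By Propositions 2.6 and 3.3, it is enough to prove that $gn_{\mathcal C}(\mathcal G_{\mathcal S})=n+1/\sigma_{\mathcal C}(\mathcal S)$ for each class $\mathcal C$.

Let $f\in\mathcal C$ realize $\mathcal S$, scaled so that the largest rank of a participant is 1. Put $\rho=f(0)$. For $i\in A$ we have $\rho=f(0:i|A\setminus\{i\})\le f(i)\le1$. The participants determine the secret, so the total rank of $f$ is at most $n$.

Add an independent element that raises the total rank to $n+\rho$. Let $R$ be the group of all the elements, and let $S_i$ be the element $i$, for $0\le i\le n$. For each $B$, add a principal extension $\pi_B$ on $R$ with value $n-f(B)$, and let $Y_B$ be the group $B\cup\{\pi_B\}$. Then $f(Y_B)\le n$. Since $B$ is forbidden,
$$f(Y_BS_0)=\min\{f(B)+\rho+n-f(B),\ f(R)\}=f(R).$$
So $\{Y_B,S_0\}$ determines $R$. All the other constraints of the game hold by construction. This proves $gn_{\mathcal C}(\mathcal G_{\mathcal S})\ge n+\rho$, and hence the inequality "$\ge$".

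Conversely, let $h\in\mathcal C$ be feasible with total rank $n+\rho$. We may assume that $\rho>0$. For every $B$, the pair $\{Y_B,S_0\}$ determines $R$, and therefore everything. Since $Y_B$ determines $S_B$,
$$n+\rho=h(Y_B)+h(S_0|Y_B)\le n+h(S_0|S_B).$$
Thus $h(S_0|S_I)\ge\rho$ for every forbidden $I$. Also $h(S_0|S_I)=0$ for every accepted $I$.

Add a principal extension $\pi$ on $\{S_0\}$ with value $\rho$. Then $h(\pi|S_I)=\min\{\rho,h(S_0|S_I)\}$. This equals $\rho$ for forbidden $I$, including $I=\varnothing$, and it equals $0$ for accepted $I$. So $\pi,S_1,\dots,S_n$ realize $\mathcal S$ with ratio at most $1/\rho$. Therefore $\rho\le1/\sigma_{\mathcal C}(\mathcal S)$. ∎

**Example 5.3.** The matroid port $\mathcal A$ of [1] has eight minimal accepted coalitions: the seven lines of the Fano plane and $1247$. Its maximal forbidden coalitions are the other six complements of lines and the four triples inside $1247$. So $G_{\mathcal A}$ has 201 vertices, and $c=122$.

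A matroid port has $\sigma_\Gamma=1$, so the Shannon bound of $G_{\mathcal A}$ is 123. The copy lemma bound $\bar\sigma(\mathcal A)\ge57/50$ of [1] is equivalent to $gn(G_{\mathcal A})\le122+50/57$. The bound $4/3$ for linear schemes [19, Theorem 5.1] shows that linear strategies reach at most $122+3/4$.

## 6. Conclusion

The asymptotic guessing numbers of directed graphs and the almost entropic information ratios of access structures can be computed from each other by explicit formulas. The same formulas hold for the Shannon-type bounds and for linear solutions. A general method that finds the exact optimum of one problem therefore finds that of the other.

The reductions enlarge the instances, so they do not make the computations of [1] easier, and the value of $gn(R^-)$ remains open. Their additive constants also prevent the transfer of multiplicative gaps. It would be interesting to have reductions that preserve such gaps, and to know whether $G_{\mathcal S}$ can be made polynomially large in the number of participants and minimal accepted coalitions alone.

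## References

[1] E. Gürpınar. Bounds on guessing numbers and secret sharing combining information theory methods. arXiv:2310.09232, 2023.

[2] S. Riis. Information flows, graphs and their guessing numbers. *Electron. J. Combin.* 14 (2007), R44.

[3] X. Peng. Perfect secret sharing at the almost-entropic optimum. Hexagon 2612.02757, 2026.

[4] S. Kapre. Duality can increase the complexity of perfect secret sharing. arXiv:2612.42440.

[5] N. Alon, A. Hassidim, E. Lubetzky, U. Stav and A. Weinstein. Broadcasting with side information. *FOCS*, 2008.

[6] F. Arbabjolfaei and Y.-H. Kim. Three stories on a two-sided coin: index coding, locally recoverable distributed storage, and guessing games on graphs. arXiv:1511.01050, 2015.

[7] M. Effros, S. El Rouayheb and M. Langberg. An equivalence between network coding and index coding. *IEEE Trans. Inform. Theory* 61 (2015).

[8] N. Cai and R. W. Yeung. Secure network coding on a wiretap network. *IEEE Trans. Inform. Theory* 57 (2011).

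[9] W. Huang, T. Ho, M. Langberg and J. Kliewer. Single-unicast secure network coding and network error correction are as hard as multiple-unicast network coding. *IEEE Trans. Inform. Theory* 64 (2018).

[10] E. F. Brickell and D. M. Davenport. On the classification of ideal secret sharing schemes. *J. Cryptology* 4 (1991), 123–134.

[11] T. Chan and A. Grant. Dualities between entropy functions and network codes. *IEEE Trans. Inform. Theory* 54 (2008).

[12] A. Blasiak, R. Kleinberg and E. Lubetzky. Lexicographic products and the power of non-linear network coding. *FOCS*, 2011.

[13] L. Csirmaz. The size of a share must be large. *J. Cryptology* 10 (1997), 223–231.

[14] F. Matúš. Two constructions on limits of entropy functions. *IEEE Trans. Inform. Theory* 53 (2007).

[15] F. Matúš and L. Csirmaz. Entropy region and convolution. *IEEE Trans. Inform. Theory* 62 (2016); arXiv:1310.5957.

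[16] R. Baber, D. Christofides, A. N. Dang, S. Riis and E. R. Vaughan. Graph guessing games and non-Shannon information inequalities. *IEEE Trans. Inform. Theory* 63, 4257–4267; arXiv:1410.8349.

[17] H. Maleki, V. R. Cadambe and S. A. Jafar. Index coding: an interference alignment perspective. *IEEE Trans. Inform. Theory* 60 (2014).

[18] Undecidability of bag query containment and unconditional linear information inequalities. arXiv:2612.24918, 2026.

[19] M. Bamiloshin, A. Ben-Efraim, O. Farràs and C. Padró. Common information, matroid representation, and secret sharing for matroid ports. *Des. Codes Cryptogr.* 89 (2021), 143–166; arXiv:2002.08108.
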